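# How Long an Occlusion Can Hankel Nuclear Norm Minimization Bridge? A Sharp Worst-Case Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured robust PCA joins two tracklets across an occlusion by minimizing the nuclear norm, or a weighted nuclear norm, of a Hankel matrix. We determine the worst-case limit of this approach. Let the occlusion last $g$ frames, let the shorter tracklet have $n$ frames, and let the Hankel matrix have at least $n$ block rows and $n$ columns. The nuclear norm recovers every noiseless trajectory of order $r\le n/(g+1)-3$. Conversely, as $n/(g+1)\to\infty$, there is a trajectory of order $(1+o(1))\,n/(g+1)$ on which all unitarily invariant norms fail at once. For equal tracklets, odd $g$ and a square matrix, we locate the nuclear norm threshold up to an additive constant. In that geometry we also find the cost of going far past it. If $r,g=o(n)$ and $rg/n\to\infty$, fixed nonconvex weights must span a range of $e^{(\pi+o(1))rg/n}$, and every estimator amplifies worst-case noise by such a factor. Both exponents are attained.

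## 1. Introduction

Many tracking problems reduce to finding a Hankel matrix of low rank that agrees with the measurements. One example is *tracklet matching* [6], where two fragments of a trajectory are joined by choosing the occluded positions that minimize the rank. Ayazoglu, Sznaier and Camps [1] relax this step to a Structured Robust PCA (SRPCA) problem,

$$\min_{\mathbf A,\mathbf E\ \text{Hankel}}\ \sum_j w_j\sigma_j(\mathbf A)+\|\mathbf W_e\circ\mathbf E\|_1+\tfrac12\|\mathbf W_F\circ\mathbf E\|_F^2\quad\text{subject to }\mathbf D=\mathbf A+\mathbf E,\tag{1}$$

where the error weights vanish on the occluded frames. They give a fast solver and use it to bridge an occlusion of 17 frames. This leaves the question of how long an occlusion the relaxation can bridge when it is solved exactly.

To see that there is a limit, consider a stationary target observed as

$$(1,\ 1,\ ?,\ ?,\ ?,\ ?,\ ?,\ 1,\ 1).$$

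The only rank one completion of its $5\times5$ Hankel matrix is the matrix of ones, whose nuclear norm is $5$. Filling the gap with zeros gives nuclear norm $2\sqrt5<5$. Thus the data determine the trajectory, but the relaxation misses it.

More generally, two tracklets of length at least $n$ determine a trajectory of order $r\le n/2$ across a gap of any length $g$ (Remark 1). We show that the relaxation is governed instead by the *load*

$$\ell\doteq r(g+1)/n .$$

* For matrices with at least $n$ block rows and $n$ columns, the worst-case threshold of the nuclear norm tends to $\ell=1$ as $n/(g+1)\to\infty$. No unitarily invariant norm has a larger limiting threshold. In particular, no convex choice of the weights in (1) does (Theorem 1).
* For equal tracklets, odd $g$ and a square matrix, the largest order that the nuclear norm always recovers is within $5/2$ of $n/(g+1)$ (Theorem 2).
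* In the same geometry, with $r,g=o(n)$ and $\ell\to\infty$, the smallest sufficient range of fixed weights is $e^{(\pi+o(1))\ell}$. So is the smallest noise gain of any estimator (Theorem 3).

The closest earlier result is due to Xu et al. [16, Theorem 1]. It applies to square matrices with any pattern of missing samples, and for one gap it gives the sufficient condition $r<(n+1)/(2g)$. They show that it is tight when only the middle sample is missing. Our condition is asymptotically better by the factor $2g/(g+1)$, and it is asymptotically tight for every $g$ and every position of the gap. The example in Theorem 2 extends their example for $g=1$. The works [5, 15] treat a missing tail rather than an interior gap. The link between $\ell_1$ recovery and concentration of band-limited functions goes back to Logan; see [7, 8]. Exponential ill-conditioning of sparse Fourier sums is known in super-resolution [11], and sharp extrapolation bounds appear in [17].

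## 2. Preliminaries

### 2.1. Notation

| Symbol | Meaning |
|---|---|
| $N_1,N_2,g$ | Lengths of the tracklets and of the gap, all positive; $N=N_1+g+N_2$ |
| $G$, $O$ | The gap $\{N_1+1,\dots,N_1+g\}$ and its complement in $\{1,\dots,N\}$ |
| $n,K,c$ | $n=\min(N_1,N_2)$, $K=g+1$, and the center of the gap, $c=N_1+K/2$ |
| $\mathbf H(x)$ | The matrix $(x_{j+k-1})$ with $p$ block rows and $q$ columns, where $p+q=N+1$ and $x_t\in\mathbb R^d$ |
| $\sigma_j$, $\Vert\cdot\Vert_*$ | The $j$th largest singular value and the nuclear norm |
| $\hat y$ | The symbol $\hat y(\theta)=\sum_t y_te^{-i(t-c)\theta}$ of a finitely supported sequence |
| $f^*$ | The nonincreasing rearrangement of $\lvert f\rvert$ on $[0,1]$, extended by zero |
| $T_k$ | The Chebyshev polynomial of degree $k$ |

Integrals in $\theta$, measures of sets of angles, and norms of symbols use the measure $d\theta/2\pi$ on $[-\pi,\pi]$. Norms of vectors and sequences are Euclidean.

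### 2.2. Background results

We use the standard singular value inequalities of Weyl, Eckart–Young and Ky Fan, and Mirsky's inequality $\sum_j|\sigma_j(\mathbf X)-\sigma_j(\mathbf Y)|\le\|\mathbf X-\mathbf Y\|_*$ [3]. When $\operatorname{rank}\mathbf X\le r$, the last one gives the usual null space estimate [12]:

$$\|\mathbf X+\mathbf T\|_*\ge\|\mathbf X\|_*-\sum_{j\le r}\sigma_j(\mathbf T)+\sum_{j>r}\sigma_j(\mathbf T).\tag{2}$$

We also need three inequalities from approximation theory.

*Bernstein* [4]. If the frequencies of a scalar symbol $f$ lie in $[-\omega,\omega]$, then $\|f'\|\le\omega\|f\|$ in $L^1$ and in $L^\infty$.

*Bohr–Favard* [4]. Let $\psi$ be real and $2\pi$-periodic with $|\psi|\le1$. If $\psi$ is orthogonal to all trigonometric polynomials of degree less than $K$, then its primitive of mean zero is bounded by $\pi/(2K)$.

*Sharp Remez inequality* [14, Theorem 1.2]. A complex polynomial of degree at most $k$ that is bounded by $1$ on the unit circle, outside a set of normalized measure $\alpha\in(0,1)$, is bounded by $T_k(\sec(\pi\alpha/2))$ on the whole circle.

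Let $h\ne0$ be supported in $G$ and let $f=\hat h$. Applying the Remez inequality to $v^*f$ for unit vectors $v\in\mathbb C^d$ gives

$$\|f\|_\infty\le\rho(\alpha)f^*(\alpha),\qquad \rho(\alpha)\doteq T_{g-1}\big(\sec\tfrac{\pi\alpha}2\big).\tag{3}$$

For $0\le u<\pi/2$ we have $u\le\operatorname{arcosh}(\sec u)\le\tan u$, and hence

$$\cosh(ku)\le T_k(\sec u)\le\cosh(k\tan u).\tag{4}$$

Since $\tan\frac{\pi}{2K}\le\frac{\pi}{2(K-1)}$, it follows that $\rho(1/K)\le\cosh(\pi/2)<3$.

**Lemma 1.** *If $h$ is supported in $G$ and $f=\hat h$, then $\int_0^{1/K}f^*\le\frac12\|f\|_1$.*

This concentration problem was studied in [2]. Malykhin and Ryutin [10] proved the inequality for trigonometric polynomials of large degree, and the recent paper [13] gives sharp $L^1$ concentration inequalities. We claim no novelty for Lemma 1. Appendix A gives a short proof that covers the half-integer frequencies and vector values needed here.

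### 2.3. The gap filling problem

A trajectory $x=(x_1,\dots,x_N)$ has *order at most $r$* if there are real numbers $a_0,\dots,a_r$, not all zero, with $\sum_ka_kx_{t+k}=0$ for $1\le t\le N-r$. The shifts of $(a_k)$ then lie in the kernel of $\mathbf H(x)$, so $\operatorname{rank}\mathbf H(x)\le r$ for every shape. Multiplying the recurrence polynomials shows that the order is subadditive.

**Problem 1.** *Say that a penalty $\Phi$ recovers $x$ if $\Phi(\mathbf H(x+h))>\Phi(\mathbf H(x))$ for all $h\neq0$ supported in $G$. Find the largest $r$, denoted $r(\Phi)$, such that $\Phi$ recovers every trajectory of order at most $r$.*

We call the geometry *symmetric* if $N_1=N_2=n$, $g$ is odd, and $p=q=n+K/2$.

**Remark 1.** Take $q=n+1$. For $h\ne0$ supported in $G$, every column of $\mathbf H(h)$ is a complete shifted copy of $h$, so the rank is $n+1$. Hence two distinct trajectories of order at most $n/2$ cannot agree on $O$.

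**Remark 2.** All results hold in every dimension $d$. Our examples are scalar, and placing them in the first coordinate leaves the nonzero singular values unchanged.

## 3. The Limits of Gap Filling

The starting point is a comparison between the singular values of a Hankel matrix and the rearrangement of its symbol. Part (b) uses the convexity argument of the Berezin–Lieb inequalities.

**Lemma 2.** *Let $y$ be a finitely supported sequence on $\mathbb Z$, and let $f=\hat y$.*

*(a) If the nonzero entries of $\mathbf H(y)$ lie in at most $M$ block rows and at most $M$ columns, then for every $k$,*

$$\sum_{j\le k}\sigma_j(\mathbf H(y))\le M\int_0^{k/M}f^*.$$

*In particular, $\sigma_1(\mathbf H(y))\le\|f\|_\infty$ and $\|\mathbf H(y)\|_*\le M\|f\|_1$.*

*(b) If $m$ columns of $\mathbf H(y)$ each contain the whole support of $y$, then for $0\le k<m$ and $\nu\in\{1,2\}$,*

$$\sum_{j>k}\sigma_j(\mathbf H(y))^\nu\ge m\int_{k/m}^1(f^*)^\nu .$$

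*Proof.* See Appendix A. □

Column $k$ holds the samples $k,\dots,k+p-1$. So when $y$ is supported in $[t_1,t_2]\subset[1,N]$, we may take

$$M=\min(t_2,\ N+1-t_1),\qquad m=\min(q,\ t_1,\ N+1-t_2,\ p-t_2+t_1),\tag{5}$$

provided $m\geq1$. Any larger $M$ or smaller positive $m$ is also admissible.

### 3.1. Convex penalties

Lemmas 1 and 2 suggest that about $n/K$ singular values are needed to collect half the nuclear norm of a perturbation supported in $G$. The extreme case is the arch

$$h_t=\tan\frac{\pi}{2K}\,\cos\frac{\pi(t-c)}K\quad(t\in G),\qquad f(\theta)=\hat h(\theta)=\frac{(1-\cos\frac\pi K)\cos\frac{K\theta}2}{\cos\theta-\cos\frac\pi K}.\tag{6}$$

Its symbol is the extremal polynomial of the concentration problem [2, 10]. To verify the formula, multiply the sum defining $\hat h$ by the denominator; all but two boundary terms cancel.

The $h_t$ are positive and sum to $1$. Hence $\|f\|_\infty=1$, $|f'|\le K/2$, and $f$ is nonincreasing on $[0,\pi/K]$, with $f(\pi/K)=\frac K2\tan\frac\pi{2K}\ge\frac\pi4$.

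Put $\chi(\theta)=\operatorname{sgn}\cos(K\theta/2)$. The sign of $f$ equals $\chi$ for $|\theta|<\pi/K$ and $-\chi$ for $\pi/K<|\theta|\le\pi$. The frequencies of $\chi$ are odd multiples of $K/2$, so $\int\chi f=0$. Consequently

$$\int_{|\theta|<\pi/K}f=\tfrac12\|f\|_1,\qquad \frac\pi2\le K\|f\|_1\le2.\tag{7}$$

A concentrated perturbation does not by itself make recovery fail. The low rank matrix that it is played against must also be Hankel. The next theorem constructs such a matrix.

**Theorem 1.** *Assume $p,q\ge n$.*

*(i) If $r\le \frac n{g+1}-3$, the nuclear norm recovers every trajectory of order at most $r$.*

*(ii) For each $\varepsilon>0$ there is an $R_0$, depending only on $\varepsilon$, with the following property. If $\frac n{g+1}\ge R_0$, there is a trajectory $x$ of order at most $(1+\varepsilon)\frac n{g+1}$ such that, with $h$ as in (6),*

$$\Phi(\mathbf H(x+h))<\Phi(\mathbf H(x))$$

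*for every unitarily invariant norm $\Phi$. The trajectory does not depend on $\Phi$, $p$ or $q$.*

*Proof.* See Appendix B. □

In the symmetric geometry no limit is needed.

**Theorem 2.** *In the symmetric geometry,*

$$\frac n{g+1}-\frac52<r(\|\cdot\|_*)<\frac n{g+1}+1 .$$

*Proof.* See Appendix C. □

### 3.2. Nonconvex weights and arbitrary estimators

The penalty $\Phi_w=\sum_jw_j\sigma_j$ is a norm when its positive weights are nonincreasing. Increasing weights give a nonconvex penalty, to which Theorem 1(ii) does not apply. Two quantities measure the cost of leaving the convex setting.

* The *weight range* $\Lambda$ is the infimum of $\max_j w_j/\min_j w_j$ over positive weights for which $\Phi_w$ recovers all trajectories of order at most $r$. The weights may depend on $r,n,g$, but not on the trajectory.
* The *noise gain* $\Gamma$ is the infimum of the constants $C$ for which some map $\mathcal A$ satisfies $\|\mathcal A(x_O+e)-x_G\|\le C\|e\|$ for all $x$ of order at most $r$ and all $e$. No restriction is placed on $\mathcal A$.

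**Theorem 3.** *Consider symmetric geometries with $r/n\to0$, $g/n\to0$ and $\ell=r(g+1)/n\to\infty$. Then*

$$\ln\Lambda=(\pi+o(1))\,\ell,\qquad \ln\Gamma=(\pi+o(1))\,\ell .$$

*Proof.* See Appendix D. □

The upper bounds are attained by global minimizers of nonconvex problems. We make no claim about the cost of computing them.

## 4. Applications

### 4.1. Tracklet matching

Let the weights $w_j$ in (1) be nonnegative, nonincreasing and not all zero. Let $\mathbf W_e$ and $\mathbf W_F$ vanish on the gap and be arbitrary elsewhere. Take as data the noiseless tracklets of the trajectory $x$ in Theorem 1(ii). Both $\mathbf H(x)$ and $\mathbf H(x+h)$ incur no error penalty, and the second has smaller cost. Hence no tuning of these parameters makes (1) return the true trajectory. This concerns the joined trajectory; we do not analyze the subsequent assignment of labels.

For the 17-frame occlusion of [1], consider equal tracklets and a square matrix. The proof of Theorem 2 shows that $n\ge18r+27$ suffices for the nuclear norm in Problem 1, and that $n\le18r-17$ does not. At order $10$, tracklets of 207 frames suffice and tracklets of 163 frames do not. The condition in [16] asks for 340.

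### 4.2. Outlier removal

The same example limits the removal of bursts of outliers. Suppose $x+h$ is fully observed, so that $g$ consecutive frames of $x$ are corrupted. The pair $(\mathbf H(x+h),\mathbf 0)$ then costs less in (1) than the correct pair $(\mathbf H(x),\mathbf H(h))$. This holds for all $w_j$ as in Section 4.1 and all error weights, even those chosen with knowledge of the location of the burst.

## 5. Conclusions

For Hankel matrices with at least $n$ block rows and $n$ columns, the nuclear norm bridges an occlusion for all trajectories up to order $(1+o(1))\,n/(g+1)$, and no unitarily invariant norm goes further. In the symmetric regime of Theorem 3, nonconvex weights do go further, but their range and the unavoidable noise gain both grow like $e^{(\pi+o(1))rg/n}$. These are worst-case statements, and particular trajectories may be recovered well past the threshold. The best convex threshold for thinner matrices is not settled here.

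## A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $\mathcal V$ be the space of real trigonometric sums with frequencies $s\in K/2+\mathbb Z$, $|s|<K/2$. If $\xi\in\mathbb C^d$ is a standard complex Gaussian vector, then $\operatorname{Re}\xi^*f\in\mathcal V$, and $\mathbb E|\operatorname{Re}\xi^*f|$ is a constant multiple of $|f|$. It therefore suffices to prove $\int_E|F|\le\int_{E^c}|F|$ for all $F\in\mathcal V$ and all $2\pi$-periodic sets $E$ of measure $1/K$.

Fix $E$, and let $F\ne0$ maximize $\lambda=\int_E|F|/\int_{E^c}|F|$. Suppose $\lambda>1$. The functional $U\mapsto\int_{E^c}|U|-\lambda^{-1}\int_E|U|$ is nonnegative on $\mathcal V$ and vanishes at $F$. It is differentiable there, since $F$ has finitely many zeros in a period. Hence

$$\psi=(\mathbf 1_{E^c}-\lambda^{-1}\mathbf 1_E)\operatorname{sgn}F$$

is orthogonal to $\mathcal V$. Also $|\psi|\le1$ and $\psi(\theta+2\pi)=(-1)^K\psi(\theta)$. So $\psi$ has no frequency in $(-K/2,K/2)$. The Bohr–Favard inequality, applied to $\psi(2\theta)$, gives $|\int_I\psi\,d\theta/2\pi|\le1/K$ for every interval $I$.

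The function $F$ has at most $K-2$ zeros in a period. If it has any, summing over the intervals between consecutive zeros gives

$$\int\psi\operatorname{sgn}F\le\frac{K-2}K .$$

If it has none, then $K$ is even, so $1\in\mathcal V$. The integral is then $0$, and the same bound holds. But by the definition of $\psi$, the integral equals $1-\frac1K-\frac1{\lambda K}>\frac{K-2}K$, a contradiction. □

**Proof of Lemma 2.** (a) Let $u_l,v_l$ be the singular vectors for the nonzero singular values among the first $k$. They are supported on the indicated block rows and columns. Put

$$U_l(\theta)=\sum_j(u_l)_je^{ij\theta}\in\mathbb C^d,\qquad V_l(\theta)=\sum_j(v_l)_je^{ij\theta}.$$

Since $y_t=\int fe^{i(t-c)\theta}$,

$$\sum_lu_l^T\mathbf H(y)v_l\le\int|f|\,\omega,\qquad \omega\doteq\sum_l\Big|U_l^T\frac f{|f|}\Big|\,|V_l| .$$

The Cauchy–Schwarz and Bessel inequalities give $\omega\le M$. Cauchy–Schwarz and Parseval give $\int\omega\le k$. Under these two constraints, $\int|f|\omega\le M\int_0^{k/M}f^*$.

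(b) Let $\mathbf B$ consist of the $m$ columns, and let $v_1,\dots,v_m$ be an orthonormal basis of its right singular vectors. Define $V_l$ as above. Parseval's identity gives

$$\sigma_l(\mathbf B)^2=\int|f|^2|V_l|^2,\qquad\int|V_l|^2=1,\qquad\sum_l|V_l|^2=m .$$

Let $\tau=f^*(k/m)$. Jensen's inequality for the concave function $u\mapsto\min(u^{\nu/2},\tau^\nu)$ yields

$$k\tau^\nu+\sum_{l>k}\sigma_l(\mathbf B)^\nu\ \ge\ \sum_l\min(\sigma_l(\mathbf B)^\nu,\tau^\nu)\ \ge\ m\int\min(|f|^\nu,\tau^\nu)=k\tau^\nu+m\int_{k/m}^1(f^*)^\nu .$$

Finally, $\sigma_l(\mathbf H(y))\ge\sigma_l(\mathbf B)$. □

## B. Proof of Theorem 1

**Part (i).** Let $m\le M$ be admissible in Lemma 2 for all sequences supported in $G$. We show that recovery holds whenever

$$rK<2m-M.\tag{8}$$

Take $h\ne0$ supported in $G$. Put $\mathbf T=\mathbf H(h)$, $f=\hat h$, $\tau=f^*(1/K)>0$ and $J=\int_0^{1/K}f^*$. By (3), $J\le3\tau/K$. By Lemma 1, $\int_{1/K}^1f^*\ge J$.

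Condition (8) implies $r/M\le r/m<1/K$, so Lemma 2 gives

$$\sum_{j\le r}\sigma_j(\mathbf T)\le MJ-\Big(\frac MK-r\Big)\tau,\qquad\sum_{j>r}\sigma_j(\mathbf T)\ge mJ+\Big(\frac mK-r\Big)\tau .$$

The second sum therefore exceeds the first by at least

$$\frac\tau K\big(M+m-2rK-3(M-m)\big)=\frac{2\tau}K(2m-M-rK)>0 .$$

Recovery follows from (2).

When $p,q\ge n$, (5) allows $M=n+K-1$ and $m=n-K+2$. Then $2m-M=n-3K+5$, which proves (i).

**Part (ii).** After reversing time if necessary, assume $N_1=n$. Put

$$R=n/K,\qquad\eta=\min(\varepsilon,1)/20,\qquad\delta=\eta/100,\qquad W=\lceil\sqrt{nK}\rceil .$$

Below, $o(1)$ refers to $R\to\infty$ with $\varepsilon$ fixed, and is uniform in $K,N_2,p,q$. In particular $K=o(W)$ and $W=o(n)$. Let $h,f$ be given by (6), and put $a=K\|f\|_1\in[\pi/2,2]$.

*Step 1: a finitely supported example.* Let $\varphi$ be the convolution of the indicator of $\{|\theta|\le(1+2\eta)\pi/K\}$ with the Fejér kernel of degree $W$. It is an even trigonometric polynomial with $0\le\varphi\le1$. The kernel has mass $O(K/(\eta W))=o(1)$ outside $\{|\theta|\le\eta\pi/K\}$. Hence, uniformly,

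$$\varphi=1-o(1)\ \text{ for }|\theta|\le\frac{(1+\eta)\pi}K,\qquad\varphi=o(1)\ \text{ for }\frac{(1+3\eta)\pi}K\le|\theta|\le\pi .$$

Define the real sequence $y$ by $\hat y=-2\varphi f$. Both $y$ and $y+h$ are supported in $[n-W,\,n+2W]$. By (5), Lemma 2 applies to them with $M=n+2W$ and $m=n-3W$.

For $\pi/K\le|\theta|\le(1+\eta)\pi/K$ we have $f\ge\pi/4-\pi\eta/2\ge1/2$. With (7), this gives $K\|\hat y\|_1\ge a+\eta-o(1)$. The symbol of $y+h$ is $(1-2\varphi)f$, whose modulus is at most $|f|$. Therefore

$$\|\mathbf H(y)\|_*\ge(a+\eta-o(1))R,\qquad\|\mathbf H(y+h)\|_*\le(a+o(1))R,\qquad\sigma_1(\mathbf H(y+h))\le1.\tag{9}$$

*Step 2: a nearby trajectory of low order.* Sampling $\hat y$ on a grid creates periodic copies of $y$, and a long second tracklet may contain many of them. We suppress these copies by damping. Put $L=n+2W$, $\gamma=\ln(1/\delta)/L$, and $\theta_l=2\pi l/L$ for $-L/2<l\le L/2$. Define

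$$x_t=\frac{e^{-\gamma(t-c)}}L\sum_{|\theta_l|\le(1+3\eta)\pi/K}\hat y(\theta_l)\,e^{i(t-c)\theta_l}.\tag{10}$$

Since $\hat y$ is real and even, $x$ is real. Its order is at most the number $r$ of terms, and for large $R$,

$$r\le(1+3\eta)L/K+1\le(1+4\eta)R\le(1+\varepsilon)R .$$

Let $z_t=e^{-\gamma(t-c)}y_t$. By discrete Fourier inversion, extending the sum in (10) to all $l$ gives $\sum_{k\in\mathbb Z}\delta^kz_{t-kL}$. For $t\ge1$, the terms with $k<0$ vanish. Thus

$$x_t-y_t=(z_t-y_t)+\sum_{k\ge1}\delta^kz_{t-kL}-u_t\qquad(t\ge1),$$

where $u$ collects the terms omitted from (10). We bound the three parts in the seminorm

$$[v]\doteq\max\{\sigma_1(\mathbf H(v)),\ \|\mathbf H(v)\|_*/R\}.$$

For the first part, $y$ is supported in $|t-c|\le2W$. Expanding $e^{-\gamma(t-c)}$ in powers of $t-c$ and using Bernstein's inequality gives

$$\|\hat z-\hat y\|\le(e^{2\gamma W}-1)\|\hat y\|=o(1)\|\hat y\|$$

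in $L^1$ and in $L^\infty$. Since $\|\hat y\|_\infty\le2$ and $\|\hat y\|_1\le4/K$, Lemma 2(a) gives $[z-y]=o(1)$.

For the second part, the shift of $z$ by $kL$ occupies at most $(k+1)L$ rows and columns. By Lemma 2(a), its seminorm is at most $5(k+1)$ for large $R$. The total is at most $5\sum_{k\ge1}(k+1)\delta^k\le30\delta$.

For the third part, factor

$$\mathbf H(u)=e^{\gamma(c-1)}\,\mathbf U_p\boldsymbol\Delta\mathbf U_q^T,\qquad(\mathbf U_p)_{jl}=L^{-1/2}e^{(i\theta_l-\gamma)(j-1)}\quad(1\le j\le p).$$

Here $\boldsymbol\Delta$ is diagonal, with entries $\hat y(\theta_l)e^{i(1-c)\theta_l}$ at the omitted indices and zeros elsewhere. The scalar factor is at most $1/\delta$. Splitting the rows into blocks of length $L$ shows that $\mathbf U_p$ and $\mathbf U_q$ have squared spectral norm at most $\sum_{k\ge0}\delta^{2k}\le2$.

Moreover, $|\boldsymbol\Delta_{ll}|\le o(1)|f(\theta_l)|$. Bounding a Riemann sum by the integral plus the total variation gives

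$$\sum_l|f(\theta_l)|\le L\|f\|_1+2\pi\|f'\|_1\le(L+\pi K)\|f\|_1=O(R).$$

Hence $[u]=o(1)$. Altogether, $[x-y]\le30\delta+o(1)\le\eta/3$ for large $R$.

*Step 3: comparison in all norms.* Put $\mathbf X=\mathbf H(x)$ and $\mathbf Y=\mathbf H(x+h)$. By (9) and Step 2, for large $R$,

$$\|\mathbf Y\|_*<(a+\eta/2)R<\|\mathbf X\|_*,\qquad\sigma_1(\mathbf Y)\le1+\eta/3 .$$

Since $\operatorname{rank}\mathbf X\le r$, for $k\le r$ we have

$$\sum_{j\le k}\sigma_j(\mathbf X)\ge\frac kr\|\mathbf X\|_*\ge\frac{k\pi/2}{1+4\eta}>1.3\,k>\sum_{j\le k}\sigma_j(\mathbf Y).$$

For $k>r$, the left side equals $\|\mathbf X\|_*>\|\mathbf Y\|_*$. So each Ky Fan norm of $\mathbf Y$ is strictly smaller than that of $\mathbf X$. There are finitely many of them, so they are all smaller by a common factor less than $1$. Ky Fan's dominance theorem now gives $\Phi(\mathbf Y)<\Phi(\mathbf X)$ for every unitarily invariant norm. □

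## C. Proof of Theorem 2

In the symmetric geometry we may take $M=n+K/2$ and $m=n-K/2+2$. Then (8) holds for $r\le n/K-3/2$, which gives the lower bound.

The upper bound uses a decomposition that is needed again in Appendix D. Let $h$ be scalar and supported in $G$, with real even symbol $f$. Let $\Theta$ be a grid of $L\ge n+g$ equally spaced angles on the circle, invariant under $\theta\mapsto-\theta$. For $S\subset\Theta$ with $S=-S$, put

$$h^S_t=\frac1L\sum_{\theta\in S}f(\theta)e^{i(t-c)\theta}.\tag{11}$$

This is a real trajectory of order at most $|S|$. Every $t\in[1,N]$ is at distance less than $L$ from every point of $G$, so $h^\Theta=h$ on $[1,N]$.

Here $c=p$. Reversing the columns of $\mathbf H(h^S)$ therefore gives $L^{-1}\sum_{\theta\in S}f(\theta)v_\theta v_\theta^*$, where $v_\theta=(e^{ij\theta})_{j=1}^p$. Hence

$$\|\mathbf H(h^S)\|_*\le\frac pL\sum_{\theta\in S}|f(\theta)|.\tag{12}$$

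If $f\ge0$ on $S$, the reversed matrix is positive semidefinite and equality holds.

Now take the arch (6). Let $b=\lceil(n+g)/K\rceil$, $L=bK$, and

$$\Theta=\Big\{\frac{2\pi}L\Big(l+\frac{b-1}2\Big)\bmod 2\pi:\ l\in\mathbb Z\Big\}.$$

The set $S=\Theta\cap(-\pi/K,\pi/K)$ has $b$ points, and $\chi$ does not vanish on $\Theta$. The shift by $2\pi/K$ preserves $\Theta$ and changes the sign of $\chi$. Also $\sum_{k=0}^{K-1}(-1)^kf(\theta+2\pi k/K)=0$, because the frequencies of $f$ are integers of modulus less than $K/2$. Thus $\sum_\Theta\chi f=0$, that is,

$$\sum_Sf=\sum_{\Theta\setminus S}|f| .$$

For $x=-h^S$ we have $x+h=h^{\Theta\setminus S}$. By (12), $\|\mathbf H(x+h)\|_*\le\|\mathbf H(x)\|_*$, so $x$ is not recovered. Therefore $r(\|\cdot\|_*)\le b-1=\lceil(n-1)/K\rceil<n/K+1$. □

## D. Proof of Theorem 3

The hypotheses imply $K\to\infty$ and $r\to\infty$. Put $m=n-K/2+2$, so that $m\sim p\sim n$.

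**Upper bounds.** Let $\alpha=2r/m+1/K$ and $Q=\rho(\alpha)$. Since $\alpha\to0$ and $K\alpha\sim2\ell$, (4) gives $\ln Q\le(\pi+o(1))\ell$. For $h\ne0$ supported in $G$, put $f=\hat h$ and $\mathbf T=\mathbf H(h)$. Lemma 2 and (3) yield

$$\sigma_1(\mathbf T)\le\|f\|_\infty,\qquad\sum_{j>2r}\sigma_j(\mathbf T)^\nu\ge\frac mK\Big(\frac{\|f\|_\infty}Q\Big)^\nu\quad(\nu=1,2).\tag{13}$$

*Weights.* Take $w_j=1$ for $j\le r$ and $w_j=\Lambda_0\doteq2+rKQ/m$ for $j>r$. If $\operatorname{rank}\mathbf X\le r$, Weyl's inequality gives $\sigma_j(\mathbf X+\mathbf T)\ge\sigma_{j+r}(\mathbf T)$. By (2) and (13),

$$\begin{aligned}\Phi_w(\mathbf X+\mathbf T)&=\|\mathbf X+\mathbf T\|_*+(\Lambda_0-1)\sum_{j>r}\sigma_j(\mathbf X+\mathbf T)\\&\ge\|\mathbf X\|_*-r\|f\|_\infty+(\Lambda_0-1)\frac{m\|f\|_\infty}{KQ}>\|\mathbf X\|_*=\Phi_w(\mathbf X).\end{aligned}$$

Thus $\Lambda\le\Lambda_0\le e^{(\pi+o(1))\ell}$.

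*Noise.* Let $u$ have order at most $2r$, and let $h$ be its restriction to $G$, assumed nonzero. The Eckart–Young theorem gives

$$\sum_{j>2r}\sigma_j(\mathbf T)^2\le\|\mathbf T-\mathbf H(u)\|_F^2\le p\|u_O\|^2 .$$

Combining this with (13),

$$m\|u_G\|^2\le\|\mathbf T\|_F^2\le\Big(1+\frac{2rKQ^2}m\Big)p\,\|u_O\|^2 .$$

So $\|u_G\|\le C_0\|u_O\|$ for all $u$ of order at most $2r$, with $C_0\le e^{(\pi+o(1))\ell}$.

Let $\mathcal A$ return the gap values of a trajectory $x'$ of order at most $r$ that best fits the data in least squares. A best fit exists, because these trajectories form a closed set and $\|x'_G\|\le C_0\|x'_O\|$. On the data $x_O+e$ we have $\|(x'-x)_O\|\le2\|e\|$. Hence $\Gamma\le2C_0$.

**Lower bounds.** We split a sharply concentrated symbol between two sparse spectra, as is done for super-resolution in [11]. Use (11) with $L=n+g$ and the grid $\theta_l=2\pi l/L$, $-L/2<l\le L/2$. Put

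$$z=\Big\lfloor\frac L{\pi K}\Big\rfloor=o(r),\qquad b=\Big\lfloor\frac{r-1}2\Big\rfloor-z,\qquad\beta=\frac{2\pi(z+2b)}L\sim\frac{2\pi r}n .$$

Partition the grid into

$$Z=\{\theta_l:|l|\le z\},\qquad A=\{\theta_l:z<|l|\le z+b\},\qquad B=\{\theta_l:z+b<|l|\le z+2b\},$$

and the remainder $S$. Both $A\cup Z$ and $B\cup Z$ have at most $r$ points.

Let $\kappa=\lceil K/\ell\rceil=o(K)$ and $k=K/2-\kappa$. Multiply the Dolph–Chebyshev polynomial [9] by a Fejér factor:

$$f(\theta)=T_{2k}\Big(\frac{\cos(\theta/2)}{\cos(\beta/2)}\Big)F(\theta),\qquad F(\theta)=\Big(\frac{\sin(\kappa\theta/2)}{\kappa\sin(\theta/2)}\Big)^2 .$$

This is an even trigonometric polynomial of degree $K/2-1$, so it is the symbol of a real $h$ supported in $G$. By (4),

$$P\doteq f(0)=\|f\|_\infty\ge\cosh(k\beta)=e^{(\pi+o(1))\ell}.$$

We have $f\ge0$ on $A\cup B\cup Z$, and $|f|\le F\le1$ on $S$. On $Z$ we have $|\theta|\le2/K$. Since $f'(0)=0$ and $|f''|\le(K/2)^2P$, it follows that $f\ge P/2$ on $Z$. Using $|Z|\ge L/(\pi K)$ and $\sum_lF(\theta_l)=L/\kappa$, we obtain

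$$\frac1L\sum_Zf\ge\frac P{2\pi K},\qquad\frac1L\sum_Zf^2\ge\frac{P^2}{4\pi K},\qquad\frac1L\sum_Sf^2\le\frac1L\sum_S|f|\le\frac1\kappa .\tag{14}$$

*Weights.* Suppose $\Phi_w$ recovers all trajectories of order at most $r$. Normalize $\min_j w_j=1$, and write $\phi(I)=\Phi_w(\mathbf H(h^I))$.

After reversal of columns, $\mathbf H(h^A)$, $\mathbf H(h^B)$ and $\mathbf H(h^Z)$ are positive semidefinite. Adding the third to either of the others lowers no eigenvalue and raises their sum by its trace. By (14), that trace is at least $\Delta\doteq pP/(2\pi K)$. Hence

$$\phi(A\cup Z)\ge\phi(A)+\Delta,\qquad\phi(B\cup Z)\ge\phi(B)+\Delta .$$

Adding these inequalities shows that either $\phi(A\cup Z)\ge\phi(B)+\Delta$ or $\phi(B\cup Z)\ge\phi(A)+\Delta$. After exchanging the names $A$ and $B$ if necessary, assume the first.

The trajectory $x=-h^{A\cup Z}$ has order at most $r$, and $x+h=h^B+h^S$. Since $x$ is recovered, Mirsky's inequality, (12) and (14) give

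$$\phi(B)+\Delta\le\Phi_w(\mathbf H(x))<\Phi_w(\mathbf H(x+h))\le\phi(B)+\frac p\kappa\max_jw_j .$$

Therefore $\Lambda\ge\kappa P/(2\pi K)\ge P/(2\pi\ell)\ge e^{(\pi-o(1))\ell}$.

*Noise.* The trajectories $x=-h^{A\cup Z}$ and $x'=h^B$ have order at most $r$, and $x'-x=h-h^S$. Since $N\le2L$, Parseval's identity and (14) give, on $[1,N]$,

$$\|h\|\ge\frac P{\sqrt{4\pi K}},\qquad\|h^S\|\le\sqrt{2/\kappa}.$$

An estimator with finite gain $C$ must return $x_G$ on the noiseless input $x_O$. The same input equals $x'_O+h^S_O$. Consequently

$$\|h\|-\|h^S\|\le\|(x'-x)_G\|\le C\|h^S\| .$$

Hence $\Gamma\ge P/\sqrt{8\pi\ell}-1\ge e^{(\pi-o(1))\ell}$. □
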